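# The Sixth Evaluation: Sharp Limits of Sample Reuse in Zeroth-order Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-difference methods for stochastic bilevel optimization evaluate each sample of the inner objective at several points. With one direction per sample, ZOBA uses five points and HF-ZOBA uses six. The best published complexity for reaching a squared hypergradient norm $\varepsilon$ is $\mathcal O(n\varepsilon^{-2})$, where $n=d+p$ is the sum of the outer and inner dimensions. We ask what the sixth evaluation is worth. Let $N$ be the total number of evaluations and $N_6\le N$ the number of inner samples evaluated at least six times. We give a single-loop algorithm that attains the whole curve

$$N\,(N_6+n/\varepsilon)\asymp n^2\varepsilon^{-3}.$$

We then prove that, when $d\ge p$ and $d$ is polynomially large in $1/\varepsilon$, no algorithm with a bounded number of evaluations per sample does better. In this regime the optimal complexity is $\Theta(n\varepsilon^{-2})$ with four or five evaluations per sample, and $\Theta(n\varepsilon^{-3/2})$ with six or any larger fixed number. The lower bound covers randomized adaptive algorithms that may return to old samples.

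**Keywords:** Zeroth-order Optimization, Bilevel Optimization, Variance Reduction, Oracle Complexity.

**AMS Mathematics Subject Classification:** 90C56, 90C15, 90C26, 90C60.

## 1 Introduction

In a bilevel problem, the function to be minimized (*the value function*) is defined through the minimizer of a second, inner problem. Hyperparameter selection and meta-learning are standard examples. When the two objectives are expectations that can only be evaluated one sample at a time, their derivatives are replaced by finite differences [1, 2, 19]. These work because one sample can be evaluated at several points, so that most of its noise cancels. For single-level problems, the benefit of a second evaluation is well understood [8].

Rando and Vaiter [19] built two algorithms around this reuse. With $\ell$ random directions, ZOBA extracts a gradient and two Hessian blocks from $4\ell+1$ evaluations of each inner sample. Its Hessian-free variant HF-ZOBA uses $4\ell+2$. The complexity stated for HF-ZOBA is $\mathcal O((d+p)\varepsilon^{-2})$, as for the method of [2], where this rate is described as optimal. These results leave open whether evaluating a sample more often can gain more than a constant factor.

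There is a reason to think that it can. The assumptions of [19] make every sample smooth, which is what variance reduction requires. A Hessian–vector product takes four evaluations, so its change between two iterates appears to take eight. On the other hand, this change is governed by third derivatives, and four points on a line already measure a third derivative. The threshold could therefore lie anywhere between four and eight.

In this work we show that, in high dimension, the threshold is six. Six evaluations per sample give complexity $\mathcal O((d+p)\varepsilon^{-3/2})$ under the assumptions of [19]. With five, no algorithm improves on the order $d\varepsilon^{-2}$. Thus the smallest per-sample budgets of ZOBA and HF-ZOBA lie on opposite sides of the threshold. We also determine how many samples must receive a sixth evaluation for each intermediate complexity. The main contribution is the lower bound. It rests on a sign argument: in a linear combination of five values, one of the two signs occurs at most twice.

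Section 2 describes the oracle model, the algorithm and related work. Section 3 states and discusses the results, and Section 4 lists open questions. The proofs are in the appendices.

## 2 Problem Setting & Algorithm

For $z\in\mathbb R^p$ and $x\in\mathbb R^d$, let $F(z,x)=\mathbb E_\zeta f(z,x,\zeta)$ and $G(z,x)=\mathbb E_\xi g(z,x,\xi)$. The problem is

$$\min_{x}\ \Psi(x):=F(z^*(x),x),\qquad z^*(x)=\arg\min_z G(z,x).$$

Its hypergradient is $\nabla\Psi=\nabla_xF+\nabla^2_{xz}G\,v^*$, where $v^*(x)=-[\nabla^2_{zz}G]^{-1}\nabla_zF$ and all derivatives are taken at $(z^*(x),x)$. We write $n=d+p$, $y=(z,x)$, $w=(z,v,x)$ and $\bar v=(v,0)\in\mathbb R^n$. As in [7, 19], the three blocks of $w$ move simultaneously along an estimate of

$$D(w)=\big(\nabla_zG(y),\ \nabla F(y)+\nabla^2G(y)\bar v\big)\in\mathbb R^p\times\mathbb R^{p+d}.$$

**Oracle model.** Independent samples $\xi_1,\xi_2,\dots$ and $\zeta_1,\zeta_2,\dots$ are drawn and kept hidden. At each step an algorithm picks an index $i$ and a point $y$, and receives its choice of $f(y,\zeta_i)$ or $g(y,\xi_i)$. Its choices, including the output $\hat x$, may depend on all earlier answers and on private randomness. For $N_6\le N$, we call it an *$(N,N_6,m)$-algorithm* if, whatever the answers,

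- it makes at most $N$ evaluations;
- it evaluates at most $N_6$ of the samples $\xi_i$ six or more times;
- it evaluates no $\xi_i$ more than $m$ times.

**Stencils.** A *stencil* is a finitely supported signed measure $\mu=\sum_i\lambda_i\delta_{y_i}$, and $\mu(\varphi)=\sum_i\lambda_i\varphi(y_i)$. For $h>0$, the Gaussian finite difference [16] of a stencil is

$$\hat\nabla g[\mu]=\sum_i\lambda_i\,\frac{g(y_i+hu,\xi)-g(y_i,\xi)}{h}\,u,\qquad u\sim\mathcal N(0,I_n).$$

Each occurrence of this symbol uses one fresh pair $(\xi,u)$ and two evaluations per atom. We define $\hat\nabla f[\mu]$ in the same way, and $\hat\nabla_zg[\mu]\in\mathbb R^p$ by perturbing only $z$.

**Direction estimate.** For a second radius $\bar h>0$, set

$$\hat\Phi(w)=\Big(\hat\nabla_zg[\delta_y],\ \ \hat\nabla f[\delta_y]+\bar h^{-1}\hat\nabla g[\delta_{y+\bar h\bar v}-\delta_y]\Big).$$

This costs eight evaluations, at most four per sample.

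**Increment estimate.** Suppose first that $\|w'-w\|\le\bar h$. The change in the Hessian–vector product involves a quadrilateral, which we split along its diagonals. Let $\bar y$ be the midpoint of $y$ and $y'+\bar h\bar v'$, and $\bar y'$ the midpoint of $y'$ and $y+\bar h\bar v$. Put

$$\mu_1=\delta_{y}-2\delta_{\bar y}+\delta_{y'+\bar h\bar v'},\qquad \mu_2=\delta_{y'}-2\delta_{\bar y'}+\delta_{y+\bar h\bar v},\qquad \mu_3=2\delta_{\bar y}-2\delta_{\bar y'}.$$

Then

$$\mu_1-\mu_2+\mu_3=(\delta_{y'+\bar h\bar v'}-\delta_{y'})-(\delta_{y+\bar h\bar v}-\delta_y).\tag{1}$$

Each $\mu_j(\nabla g)$ is of order $\bar h^2$ for every sample, so the three stencils need not share one. We set

$$\hat\Delta(w,w')=\Big(\hat\nabla_zg[\delta_{y'}-\delta_y],\ \ \hat\nabla f[\delta_{y'}-\delta_y]+\bar h^{-1}\big(\hat\nabla g[\mu_1]-\hat\nabla g[\mu_2]+\hat\nabla g[\mu_3]\big)\Big).$$

For a longer step, cut $[w,w']$ into $M=\lceil\|w'-w\|/\bar h\rceil$ equal pieces, apply the formula to a uniformly random piece, and multiply by $M$. The cost is 24 evaluations. Two samples are evaluated six times and the others four times.

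> **Algorithm 1: six-point recursive method**
>
> **Input:** stepsizes $\rho,\gamma$, radii $h,\bar h$, batch sizes $b_1,b_2$, period $\tau$, horizon $K$. Set $w_0=0$.
>
> **For** $k=0,\dots,K-1$:
> 1. If $\tau$ divides $k$, let $D^k$ be the mean of $b_1$ independent copies of $\hat\Phi(w_k)$.
> 2. Otherwise, let $D^k$ be $D^{k-1}$ plus the mean of $b_2$ independent copies of $\hat\Delta(w_{k-1},w_k)$.
> 3. Set $z_{k+1}=z_k-\rho D^k_z$, $\ v_{k+1}=\Pi(v_k-\rho D^k_v)$, $\ x_{k+1}=x_k-\gamma D^k_x$.
>
> **Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{K-1}$.

Here $\Pi$ is the projection onto the ball of radius $L^2$, with $L$ the constant of Section 3. All evaluations of one iteration can run in parallel.

### 2.1 Related Works

All rates below refer to the criterion $\mathbb E\|\nabla\Psi\|^2\le\varepsilon$.

**Finite-difference methods.** Fully zeroth-order bilevel methods were analyzed in [1], and linear dependence on the dimension was obtained in [2, 19]. The recursion in Algorithm 1 is that of SARAH [17] and SPIDER [9], and the latter also treats single-level zeroth-order problems. With stochastic gradients, Yang, Xiao and Ji [21] reach the rate $\varepsilon^{-3/2}$ by applying variance reduction to finite-difference Hessian–vector products. A direct conversion of that idea to function values uses eight evaluations per sample.

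**Lower bounds.** Hidden chains for nonconvex lower bounds come from [6, 4]. Kwon, Kwon and Lyu [13] pass the hard function through the inner solution, for a gradient oracle that is reliable only near that solution. Bounds for standard gradient oracles appear in [11, 18].

For single-level zeroth-order problems, joint lower bounds in dimension and accuracy are proved in [22, 20]. In particular, Xia and Yuan [20] obtain $\Omega(d\varepsilon^{-2})$ under arbitrary sample reuse, for samples that are Lipschitz but need not be uniformly smooth. Our instances share their architecture: each link of a hidden chain has a gate, which opens once a hidden direction in a separate block has been estimated from Gaussian observations. In our setting every sample is smooth and arbitrary reuse breaks the $d\varepsilon^{-2}$ bound, so the noise has to distinguish five evaluations from six. None of these works addresses that distinction.

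## 3 Main Results

We use the assumptions of [19], with one constant $L\ge2$ for all regularity and initialization parameters.

**Assumption 3.1 (Sampling and initialization).** The sample gradients of $f$ and $g$ and the sample Hessians of $g$ are unbiased, and $\mathbb E\|\nabla g(y,\xi)-\nabla G(y)\|^2\le L^2$ for all $y$. Moreover, $\Psi(0)-\inf\Psi\le L$ and $\|z^*(0)\|\le L$.

**Assumption 3.2 (Outer samples).** Every $f(\cdot,\zeta)$ is $L$-Lipschitz and has an $L$-Lipschitz gradient.

**Assumption 3.3 (Inner samples).** Every $g(\cdot,\xi)$ has an $L$-Lipschitz gradient and an $L$-Lipschitz Hessian, and is $(1/L)$-strongly convex in $z$.

An algorithm is *$\varepsilon$-accurate* if $\mathbb E\|\nabla\Psi(\hat x)\|^2\le\varepsilon$ on every problem of dimensions $(d,p)$ satisfying these assumptions.

**Theorem 3.4 (Upper bound).** There are $\gamma,B,C>0$, depending only on $L$, such that the following holds. Let $\varepsilon\in(0,1)$ and let $1\le\tau\le\varepsilon^{-1/2}$ be an integer. Run Algorithm 1 with

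$$\rho=1/L,\quad \bar h=\sqrt\varepsilon,\quad h=\varepsilon/n,\quad b_1=\lceil Bn/\varepsilon\rceil,\quad b_2=\lceil Bn\tau\rceil,\quad K=\lceil1/\varepsilon\rceil .$$

Then it is $C\varepsilon$-accurate, and

$$N\le \frac{Cn}{\tau\varepsilon^2},\qquad N_6\le\frac{Cn(\tau-1)}{\varepsilon}.$$

No sample is evaluated more than six times, or more than four times if $\tau=1$.

**Theorem 3.5 (Lower bound).** For every $m\ge6$ there is $c_m>0$ such that the following holds. If $\varepsilon\le c_m$, $d\ge\varepsilon^{-8m}$ and $p\ge1$, then every $\varepsilon$-accurate $(N,N_6,m)$-algorithm satisfies

$$N\Big(N_6+\frac d\varepsilon\Big)\ \ge\ c_m\,\frac{d^2}{\varepsilon^3}.$$

This holds even for $L=2$ and a noiseless outer objective.

**Corollary 3.6.** Fix $L$ and $m\ge6$. Let $\varepsilon\le c_m$ and $d\ge\max(p,\varepsilon^{-8m})$. The least number of evaluations of an $\varepsilon$-accurate algorithm is:

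(I) $\Theta(n\varepsilon^{-2})$, if the limit per sample is four or five evaluations;

(II) $\Theta(n\varepsilon^{-3/2})$, if the limit is $m$;

(III) $\Theta\big(n\varepsilon^{-3/2}+n^2\varepsilon^{-3}/(N_6+n/\varepsilon)\big)$, if the limit is $m$ and at most $N_6$ inner samples may be evaluated six or more times.

The next result shows that Theorem 3.5 needs a hypothesis on the dimension.

**Proposition 3.7 (Low dimension).** If $n\le1/\varepsilon$, there is an $\varepsilon$-accurate algorithm with at most four evaluations per sample and $N=\mathcal O(n^{3/2}\varepsilon^{-3/2})$.

**Discussion.** Taking $\tau\asymp\varepsilon^{-1/2}$ improves the complexities stated in [2, 19] by a factor $\varepsilon^{-1/2}$, in every dimension. In high dimension, the rate $n\varepsilon^{-2}$ is optimal with four or five evaluations per sample and is not optimal with six. Part (III) shows that a few sixth evaluations do not suffice. Saving a large factor $\tau$ requires order $n\tau/\varepsilon$ of them, and a rate-optimal algorithm must spend a constant fraction of its budget on samples evaluated at least six times.

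The lower bound hides unit vectors $\theta$ in the cross block $\nabla^2_{xz}G$, each through a function of $z_1$, $\langle\theta,x\rangle$ and a few other coordinates. We add a comparatively strong noise that depends only on these variables. A useful stencil must cancel this noise, so its projection onto them must almost vanish. Lemma B.4 shows that such a stencil with five atoms is no more informative than a second-order difference. With six atoms the lemma fails: a second difference in $z_1$ times a first difference orthogonal to $\theta$ projects to zero and has order three.

The theorem has three limitations. The dimension threshold is large and has not been optimized. The bound involves only $d$, so it is tight when $p=\mathcal O(d)$. Its constants depend on $m$, so it does not cover a number of evaluations per sample that grows with the dimension.

## 4 Conclusion

We determined the trade-off between the total number of evaluations and the number of samples evaluated six times, for black-box bilevel problems in high dimension. With five evaluations per sample, the complexity reaches order $d\varepsilon^{-2}$ at some dimension between $\varepsilon^{-1}$ and $\varepsilon^{-48}$. Locating this transition remains open, as do the regime $p\gg d$ and the dependence on the condition number.

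## A Cost Comparison

| Method | Evaluations per inner sample | Complexity |
|---|---|---|
| ZOBA, as stated in [19] | $4\ell+1$ | $\mathcal O(pn^2\varepsilon^{-2})$ |
| HF-ZOBA, as stated in [19] | $4\ell+2$ | $\mathcal O(n\varepsilon^{-2})$ |
| Algorithm 1, $\tau=1$ | at most 4 | $\mathcal O(n\varepsilon^{-2})$ |
| Any algorithm, large $d$ | at most 5 | $\Omega(d\varepsilon^{-2})$ |
| Algorithm 1, $\tau\asymp\varepsilon^{-1/2}$ | at most 6 | $\mathcal O(n\varepsilon^{-3/2})$ |
| Any algorithm, large $d$ | any fixed number | $\Omega(d\varepsilon^{-3/2})$ |

## B Auxiliary Results

**Notation.** The constants $c,C>0$ may change from line to line. They depend only on $L$ in the upper bounds and only on $m$ in the lower bound. We write $\|\varphi\|_{C^r}$ for the supremum of the operator norms of the derivatives of $\varphi$ of orders $0,\dots,r$.

We use three known facts.

- **(F1)** Under our assumptions, $z^*$, $v^*$ and $\nabla\Psi$ are $C$-Lipschitz, and $\|v^*\|\le L^2$ [10, 7].
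- **(F2)** If $\theta$ is uniform on the unit sphere of $\mathbb R^D$ and $X$ is fixed, then $\mathbb P(\langle\theta,X\rangle>\|X\|/2)\le e^{-D/8}$ [5].
- **(F3)** For the same $\theta$ and smooth $\varphi>0$, $\ \mathbb E[\varphi\log(\varphi/\mathbb E\varphi)]\le\frac1{2(D-1)}\mathbb E[\|\nabla\varphi\|^2/\varphi]$ [15].

### B.1 Auxiliary results for Algorithm 1

**Lemma B.1 (Moments).** Let $\bar h=\sqrt\varepsilon$, $h=\varepsilon/n$ and $\Phi=\mathbb E\hat\Phi$. If $\|v\|,\|v'\|\le L^2$, then

$$\|\Phi(w)-D(w)\|^2\le C\varepsilon,\qquad \mathbb E\|\hat\Phi(w)\|^2\le Cn\,(1+\|z-z^*(x)\|^2),$$

$$\mathbb E\hat\Delta(w,w')=\Phi(w')-\Phi(w),\qquad \mathbb E\|\hat\Delta(w,w')\|^2\le Cn\,(\|w'-w\|^2+\varepsilon).$$

*Proof.* Let $G_h(y)=\mathbb EG(y+hu)$. Gaussian integration by parts gives $\mathbb E\hat\nabla g[\mu]=\mu(\nabla G_h)$, and $\|\nabla G_h-\nabla G\|\le Lh\sqrt n\le L\varepsilon$. The same holds for $\hat\nabla f$ and, with smoothing in $z$ only, for $\hat\nabla_zg$. Hence $\|\Phi-D\|\le C(\varepsilon/\bar h+\bar h)$. The formula for $\mathbb E\hat\Delta$ follows from (1) and by telescoping over the $M$ pieces.

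All our stencils have $\sum_i|\lambda_i|\le4$. Therefore $\hat\nabla g[\mu]$ differs from $\langle\mu(\nabla g),u\rangle u$ by at most $2Lh\|u\|^3$, and

$$\mathbb E\|\hat\nabla g[\mu]\|^2\le2(n+2)\,\mathbb E\|\mu(\nabla g)\|^2+8L^2h^2(n+6)^3\le Cn\big(\mathbb E\|\mu(\nabla g)\|^2+\varepsilon^2\big).$$

The other two estimators satisfy the same bound with $\nabla f$ and $\nabla_zg$ in place of $\nabla g$. Since $\|\nabla_zG(y)\|\le L\|z-z^*(x)\|$, the bound on $\hat\Phi$ follows.

For every sample, $\|\nabla g(y+a)-2\nabla g(y)+\nabla g(y-a)\|\le L\|a\|^2$. On a step of length at most $\bar h$, this gives $\|\mu_j(\nabla g)\|\le C\varepsilon$ for $j=1,2$. The same holds for $j=3$, because $\|\bar y-\bar y'\|=\bar h\|v'-v\|/2\le\varepsilon/2$. So $\mathbb E\|\hat\Delta\|^2\le Cn\varepsilon$ on such a step, and $\mathbb E\|\hat\Delta\|^2\le CnM^2\varepsilon$ on a longer one. ∎

**Lemma B.2 (Descent with errors).** Let $\rho=1/L$ and fix a sufficiently small $\gamma=\gamma(L)$. Put $e_k=\|D^k-D(w_k)\|$. On every run,

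$$\sum_{k<K}\Big(\|\nabla\Psi(x_k)\|^2+\|z_k-z^*(x_k)\|^2+\|w_{k+1}-w_k\|^2\Big)\le C\Big(1+\sum_{k<K}e_k^2\Big).$$

*Proof.* Let $a_k=\|z_k-z^*(x_k)\|$, $a'_k=\|v_k-v^*(x_k)\|$ and $r_k=\|x_{k+1}-x_k\|$. We have $\|I-\rho\nabla^2_{zz}G\|\le1-L^{-2}$ and $\|\nabla^2_{zz}G(y_k)v^*(x_k)+\nabla_zF(y_k)\|\le Ca_k$. By (F1) and the nonexpansiveness of $\Pi$,

$$a_{k+1}\le(1-L^{-2})a_k+C(e_k+r_k),\qquad a'_{k+1}\le(1-L^{-2})a'_k+C(a_k+e_k+r_k).$$

The triangle inequality in $\ell_2$ then gives

$$\sum_{k<K}(a_k^2+a_k'^2)\le C\Big(1+\sum_{k<K}(e_k^2+r_k^2)\Big),\tag{2}$$

with $C$ independent of $\gamma$. Also $\|D^k_x-\nabla\Psi(x_k)\|\le e_k+C(a_k+a'_k)$. Smoothness of $\Psi$ yields

$$\gamma\|\nabla\Psi(x_k)\|^2+(\gamma^{-1}-C)r_k^2\le2\big(\Psi(x_k)-\Psi(x_{k+1})\big)+C\gamma\,(e_k^2+a_k^2+a_k'^2).$$

Sum over $k$, insert (2), and take $\gamma$ small enough to absorb $\sum r_k^2$ on the left. This bounds $\sum(\|\nabla\Psi(x_k)\|^2+r_k^2)$. The remaining terms are bounded by (2) and by $\|w_{k+1}-w_k\|\le C(a_k+a'_k+e_k)+r_k$. ∎

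### B.2 Stencils with few atoms

Let $r=m-1$. In this subsection, stencils are supported in the centered ball $\mathcal B$ of radius 4 of a Euclidean space of arbitrary dimension. We measure them by the Frobenius norm of their moments,

$$\|\mu\|=\big\|\mu\big((1,q)^{\otimes r}\big)\big\|_F .$$

**Lemma B.3 (Interpolation).** If $\mu$ has at most $m$ atoms, then $|\mu(\varphi)|\le C\|\varphi\|_{C^r(\mathcal B)}\|\mu\|$. In particular, $\|\mu\|>0$ if $\mu\neq0$.

*Proof.* List the atoms as $q_0,\dots,q_r$, with repetitions if needed. Restrict to their span, which has dimension at most $m$. This does not change $\|\mu\|$. The Kergin polynomial

$$\sum_{j=0}^r\int_{\Sigma_j}D^j\varphi\Big(q_0+\sum_{i=1}^j\lambda_i(q_i-q_0)\Big)[q-q_0,\dots,q-q_{j-1}]\,d\lambda,$$

where $\Sigma_j$ is the standard simplex, agrees with $\varphi$ at every $q_i$ [12, 14]. It has degree at most $r$ in at most $m$ variables, and its coefficients are bounded by $C\|\varphi\|_{C^r(\mathcal B)}$. ∎

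**Lemma B.4 (Five atoms).** Let $\pi$ be a linear map and $\ell$ a linear functional, both of norm at most 1. Let $a$ be a function on the target space of $\pi$ with $\|a\|_{C^1}\le1$ and $\|a\|_{C^{r+1}}\le\Lambda$, where $\Lambda\ge1$. If $\mu$ has at most five atoms and $\pi_*\mu$ is its image under $\pi$, then

$$|\mu(a(\pi)\,\ell)|\le C\big(\|\mu\|+\Lambda^4\|\pi_*\mu\|\big).$$

*Proof.* By scaling, assume $\|\mu\|\le1$ and $\|\pi_*\mu\|\le\Lambda^{-4}$. Lemma B.3 bounds $|\mu(\varphi)|$ by $C\|\varphi\|_{C^r(\mathcal B)}$, with an extra factor $\Lambda^{-4}$ when $\varphi$ is a function of $\pi$ alone.

After replacing $\mu$ by $-\mu$ if necessary, all negative weights sit on two points $q_1,q_2\in\mathcal B$. Hence $\mu$ acts as a nonnegative measure on functions that vanish at $q_1$ and $q_2$. Write $\pi_i=\pi(q_i)$ and $\ell_i=\ell(q_i)$.

*Case 1: $|\ell_2-\ell_1|<\Lambda\|\pi_2-\pi_1\|$.* Choose affine functions $\bar a,\bar\ell$ of $\pi$, with slopes at most $1$ and $\Lambda$, such that $\bar a(\pi_i)=a(\pi_i)$ and $\bar\ell(\pi_i)=\ell_i$. Decompose

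$$a\ell=\bar a\ell+(a-\bar a)\bar\ell+(a-\bar a)(\ell-\bar\ell).$$

The first term contributes at most $C$. The second is a function of $\pi$ and contributes at most $C\Lambda^2\Lambda^{-4}$. Both factors of the third vanish at $q_1$ and $q_2$, so Cauchy–Schwarz applies:

$$\mu\big((a-\bar a)(\ell-\bar\ell)\big)^2\le\mu\big((a-\bar a)^2\big)\,\mu\big((\ell-\bar\ell)^2\big)\le C\Lambda^{-2}\cdot C\Lambda^2 .$$

*Case 2: $|\ell_2-\ell_1|\ge\Lambda\|\pi_2-\pi_1\|$.* Write $\pi_2-\pi_1=(\ell_2-\ell_1)b$ with $\|b\|\le1/\Lambda$. The map $\tilde\pi=\pi-(\ell-\ell_1)b$ equals $\pi_1$ at both $q_1$ and $q_2$. Let $\bar a$ be the first-order Taylor polynomial of $a$ at $\pi_1$, and decompose

$$a(\pi)\ell=\bar a(\tilde\pi)\ell+\big(a(\pi)-a(\tilde\pi)\big)\ell+(a-\bar a)(\tilde\pi)\,\ell .$$

The first term contributes at most $C$. So does the second, because

$$a(\pi)-a(\tilde\pi)=(\ell-\ell_1)\int_0^1Da\big(\tilde\pi+t(\ell-\ell_1)b\big)[b]\,dt$$

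has $C^r(\mathcal B)$ norm at most $C\Lambda\|b\|$. The third term is bounded in absolute value by $C\Lambda\|\tilde\pi-\pi_1\|^2$, which vanishes at $q_1$ and $q_2$. Its contribution is therefore at most

$$C\Lambda\,\mu(\|\tilde\pi-\pi_1\|^2)\le C\Lambda\big(|\mu(\|\pi-\pi_1\|^2)|+C\|b\|\big)\le C.\qquad∎$$

### B.3 The hard instances

**Parameters.** Let $c_0$ be a small absolute constant. Set $\eta=6\sqrt\varepsilon$, pick a scale $s\in[\eta/c_0,c_0]$, and let $T=\lfloor c_0/(\eta s)\rfloor\le\eta^{-2}$. We assume that $\varepsilon$ is small in terms of $m$ and that $d\ge\varepsilon^{-8m}\ge\eta^{-16m}$.

Split the outer variable as

$$x=s\,(X,A,Y_1,\dots,Y_T),\qquad X\in\mathbb R^{d_0},\quad A\in\mathbb R^T,\quad Y_k\in\mathbb R^{d_1},$$

with $d_1=\lfloor d/(4T)\rfloor\ge\sqrt d$ and $d_0=d-T-Td_1\ge d/2$. An instance is indexed by unit vectors $\theta_k\in\mathbb R^{d_0}$, called *keys*, and unit vectors $u_k\in\mathbb R^{d_1}$, for $k\le T$. At stage $k$, the block $A$ selects key $k$ and the inner problem pushes $X$ along $\theta_k$. This opens a gate that lets $Y_k$ advance along $u_k$, which starts the next stage.

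Fix smooth functions on $\mathbb R$ as follows.

- $\omega$ is nonincreasing, equals 1 on $(-\infty,1]$ and equals 0 on $[2,\infty)$. Set $\varsigma=1-\omega$ and $\psi(t)=t\,\omega(|t|)$.
- $\phi\ge0$ is nondecreasing, $\phi'$ has compact support, and $\phi'=2$ on $[-18,18]$.
- $\sigma$ is nondecreasing, vanishes on $(-\infty,0]$, has $\sigma'=1$ on $[1,2]$, and is constant on $[3,\infty)$.

**Outer objective.** With $R(Y)=\sqrt{1+\|Y\|^2}$, put

$$t_k=2\langle u_k,Y_k\rangle-R(Y_k),\qquad \hat t_k=2\langle\theta_k,X\rangle-R(X),$$

$$\vartheta_k=\tfrac\pi2\varsigma(t_k),\qquad \chi_k=\cos^2\vartheta_k\prod_{j<k}\sin^2\vartheta_j .$$

For absolute constants $M_1,M_2$, fixed in Lemma B.6 before $c_0$ is chosen, let

$$H=R(X)+M_1R(A-4\chi)+\sum_k\big[R(Y_k)-M_2\sigma(t_k)-\chi_k\,\varsigma(\hat t_k)\,\phi(t_k)\big].$$

The outer objective is $f=F=-z_1+\eta sH$.

**Inner objective.** Let $\mathbf e_k$ be the standard basis of $\mathbb R^T$ and $\beta_k(A)=\omega(\|A-4\mathbf e_k\|)$. These bumps have disjoint supports. Put $q=(z_1,sA,sX)$ and

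$$\Omega(q)=\omega(|z_1|)\,\omega(\|sA\|)\,\omega(\|sX\|),\qquad P=\sum_k\beta_k(A)\,\phi(\langle\theta_k,X\rangle).$$

Note that $\Omega$ is supported in $\mathcal B$. Define the signal $S(q)=-\eta s^2\psi(z_1/s)P$ and

$$g(z,x,\xi)=\tfrac12\|z\|^2+\Omega(q)\big[S(q)+c_1(V_0+V_1+V_2)(q)\big],$$

where $c_1=c_1(m)$ is small. The three noise terms are

$$V_0=d^{-1/2}\langle W_0,(1,q)^{\otimes r}\rangle,$$

$$V_1=d^{-1/4}\big\langle W_1,(1,z_1,sA,\langle\theta_1,sX\rangle,\dots,\langle\theta_T,sX\rangle)^{\otimes r}\big\rangle,$$

$$V_2=s^3\psi(z_1/s)\sum_k\beta_k(A)\,\phi'(\langle\theta_k,X\rangle)\,\psi\big(d^{-1/2}\langle W_{2,k},X\rangle\big).$$

To draw $\xi=(W_0,W_1,W_{2,1},\dots,W_{2,T})$, give all arrays independent standard Gaussian entries. Then replace $\xi$ by $0$ unless

$$\|W_0\|_{\rm op}\le C\sqrt d,\qquad\|W_1\|_F\le d^{1/8},\qquad\max_k\|W_{2,k}\|\le2\sqrt d .\tag{3}$$

Here $\|W_0\|_{\rm op}$ is the norm of $W_0$ as an $r$-linear form. For a suitable $C$, condition (3) fails with probability at most $e^{-cd^{1/4}}$. For $W_0$ this follows from a union bound over a $1/(2r)$-net in each argument. For the others it follows from the $\chi^2$ tail bound, since $W_1$ has $(2T+2)^r\le d^{1/4}/4$ entries.

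**Lemma B.5 (Regularity).** Every instance satisfies Assumptions 3.1–3.3 with $L=2$. Its value function is $\Psi(x)=\eta s\,\bar\Psi(x/s)$, where $\bar\Psi=H-\omega(\|sX\|)P$.

*Proof.* In this proof $C'$ denotes absolute constants. Since the bumps are disjoint, $\|\Omega S\|_{C^3}\le C'\eta/s\le1/4$. On $\mathcal B$, condition (3) bounds the $C^3$ norms of $V_0$ and $V_2$ by $C$, and that of $V_1$ by $Cd^{-1/8}T^{r/2}\le C$. For small $c_1$ we get $\|g-\frac12\|z\|^2\|_{C^3}\le1/2$ for every sample. This gives Assumption 3.3 and the variance bound.

The noise is odd in $\xi$, and $\xi$ has a symmetric law. Hence $G=\frac12\|z\|^2+\Omega S$, with unbiased sample derivatives. For $|z_1|\le s$ we have $\partial_{z_1}G=z_1-\eta s\,\omega(\|sX\|)P$. Since $\eta|P|\le1$, it follows that $z_1^*=\eta s\,\omega(\|sX\|)P$. This gives the formula for $\Psi$ and shows that $z^*(0)=0$.

To bound the derivatives of $\chi$, allow complex angles. We have $|\cos^2\vartheta_j|+|\sin^2\vartheta_j|=\cosh(2\operatorname{Im}\vartheta_j)\ge1$, so

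$$\sum_k|\chi_k|\le\prod_j\cosh(2\operatorname{Im}\vartheta_j)\le e^{2\|\operatorname{Im}\vartheta\|^2}.$$

By Cauchy's estimates, the map $\vartheta\mapsto\chi$ from $\ell_2$ to $\ell_1$ has first and second derivatives bounded by $C'$. Each $\vartheta_j$ depends only on $Y_j$ and has bounded derivatives, so the same holds for $Y\mapsto\chi$. Therefore

$$\|\nabla H\|\le C'\sqrt T,\qquad\|\nabla^2H\|\le C',\qquad\bar\Psi(0)-\inf\bar\Psi\le C'T.$$

After scaling, $\|\nabla F\|\le1+C'c_0$, $\|\nabla^2F\|\le C'c_0$ and $\Psi(0)-\inf\Psi\le C'c_0$. ∎

**Lemma B.6 (No early stationary points).** If $t_k<2$ for some $k$, then $\|\nabla\Psi(x)\|\ge\eta/4$.

*Proof.* We first record an elementary estimate. Let $u$ be a unit vector, let $2\langle u,Y\rangle-R(Y)\le2$, and let $\alpha,\alpha'\ge0$. If $\alpha+\alpha'\ge2$ or $R(Y)>6$, then

$$\big\|(1+\alpha)Y/R(Y)-(2\alpha+\alpha')u\big\|\ge1/2 .\tag{4}$$

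In the first case the norm is at least $\alpha+\alpha'-1$. In the second case, if $\langle u,Y\rangle\le0$, it is at least $\|Y\|/R(Y)$. Otherwise $0<\langle u,Y\rangle\le\frac23R(Y)$, and the component orthogonal to $u$ has norm at least $(1-\frac1{36}-\frac49)^{1/2}>\frac12$.

Let $k$ be the least index with $t_k<2$. We must show $\|\nabla\bar\Psi\|\ge1/4$. Apart from the term $R(Y_k)$, the function $\bar\Psi$ depends on $Y_k$ only through $t_k$. With $\alpha=-\partial\bar\Psi/\partial t_k$,

$$\nabla_{Y_k}\bar\Psi=(1+\alpha)Y_k/R(Y_k)-2\alpha u_k .$$

If $t_k\ge1$, then $\alpha\ge M_2-C'(1+M_1)\ge2$ for $M_2$ large in terms of $M_1$, and (4) applies. If $t_k<1$, then $\chi=\mathbf e_k$, also after small changes of $X$, $A$ and $Y_k$. There are three cases.

- Suppose $\hat t_k\ge2$. Then $\alpha=M_2\sigma'(t_k)+\phi'(t_k)\ge0$. When $R(Y_k)\le6$ we have $t_k\ge-18$, so $\alpha\ge2$. Thus (4) applies.
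- Suppose $\|A-4\mathbf e_k\|\ge1$. Then $\|\nabla_A\bar\Psi\|\ge M_1/\sqrt2-C'\ge1$ for $M_1$ large.
- Otherwise $\hat t_k<2$ and $P=\phi(\langle\theta_k,X\rangle)$. Up to a term of norm at most $C's\le1/4$ coming from the cutoff, $\nabla_X\bar\Psi$ is the vector in (4) with $Y=X$, $u=\theta_k$, $\alpha=\varsigma'(\hat t_k)\phi(t_k)$ and $\alpha'=\omega(\|sX\|)\phi'(\langle\theta_k,X\rangle)$. When $R(X)\le6$ we have $\alpha'=2$. Thus (4) applies again. ∎

### B.4 Information carried by the evaluations

In the *Gaussian model* we omit the truncation (3) and replace the last $\psi$ in $V_2$ by the identity. The noise $c_1(V_0+V_1+V_2)$ then equals $\langle\xi,\Gamma(q)\rangle$, where $\xi$ is a standard Gaussian vector and $\Gamma$ is a feature map that depends on the keys. A stencil $\mu$ has noise level $\|\mu(\Gamma)\|$.

**Lemma B.7 (Signal-to-noise ratios).** Let $\partial_e$ denote the derivative in $\theta_k$ along a unit vector $e$. Let $\mu$ have at most $m$ atoms in $\mathcal B$ and satisfy $\|\mu(\Gamma)\|=1$. Then:

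(I) $\mu(\partial_eS)^2\le Cd\eta^2s^{-2}$;

(II) $\mu(\partial_eS)^2\le Cd\eta^2$ if $\mu$ has at most five atoms;

(III) $\mu(\partial_eS)=0$ if $\beta_k$ vanishes at every atom;

(IV) $\|\mu(\partial_e\Gamma)\|^2\le Cd\eta^2/T$.

*Proof.* Set $\pi(q)=(z_1,sA,\langle\theta_k,sX\rangle)$, $\ell(q)=\langle e,sX\rangle$ and

$$a(\pi)=s\,\psi(z_1/s)\,\beta_k(A)\,\phi'(\langle\theta_k,X\rangle).$$

Then $\partial_eS=-\eta\,a(\pi)\ell$, which proves (III). Moreover $\|a\|_{C^1}\le C$ and $\|a\|_{C^{r+1}}\le Cs^{-r}$. The three noise terms are independent, so $\|\mu(\Gamma)\|=1$ implies

$$\|\mu\|\le Cd^{1/2},\qquad\|\pi_*\mu\|\le Cd^{1/4},\qquad s\,|\mu(a(\pi)\ell)|\le Cd^{1/2}.$$

The third inequality is (I). Lemma B.4 and the first two give $|\mu(a(\pi)\ell)|\le C(d^{1/2}+s^{-4r}d^{1/4})\le Cd^{1/2}$, which is (II).

For any unit vector $W$, the function $\langle W,\partial_e\Gamma\rangle$ has $C^r(\mathcal B)$ norm at most $C(d^{-1/4}T^{r/2}+d^{-1/2}s^{-r})\le Cd^{-1/4}\eta^{-r}$. By Lemma B.3, $\|\mu(\partial_e\Gamma)\|^2\le Cd^{1/2}\eta^{-2r}\le Cd\eta^4$. This proves (IV). ∎

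**Innovations.** Call an evaluation of $g$ *informative* if $\Omega(q)\neq0$ and its sample has not yet been evaluated at the same $q$. Such an evaluation reveals exactly $S(q)+\langle\xi_i,\Gamma(q)\rangle$. All other values of $g$ are determined by the past.

By Lemma B.3, the vectors $\Gamma(q)$ at the informative points of one sample are linearly independent. Apply Gram–Schmidt to them in time order. This assigns to each informative evaluation $j$ a stencil $\mu_j$, supported on the points of its sample so far, such that the vectors $\mu_j(\Gamma)$ of one sample are orthonormal. Given the instance and the past, $\mu_j$ is fixed and

$$Z_j=\langle\xi_i,\mu_j(\Gamma)\rangle\sim\mathcal N(0,1).$$

This follows by induction, because $\xi_i$ remains standard Gaussian on the orthogonal complement of the directions already measured.

**Charges.** An evaluation of $g$ is *charged to key $k$* if its sample has been evaluated, now or earlier, at a point where $\beta_k\ne0$. The charge is $1$ for the first five evaluations of a sample and $s^{-2}$ for later ones. Let $Q_k$ be the total charge to key $k$, and let $\bar N=N+s^{-2}N_6$. Each sample meets at most $m$ bumps, so

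$$\sum_kQ_k\le m^2\bar N.\tag{5}$$

We say that key $k$ is *hit* if $\hat t_k>0$ at some query or at the output. From now on, all $\theta_k$ and $u_k$ are independent and uniform on their spheres.

**Lemma B.8 (Cost of one key).** There is $c_2=c_2(m)\in(0,1)$ such that, if $\bar N\le c_2\,dT\eta^{-2}$, then in the Gaussian model

$$\mathbb P\big(\text{key $k$ is hit and }Q_k\le4m^2\bar N/T\big)\le1/8\qquad\text{for every }k.$$

*Proof.* Modify the run in two ways. Replace the gate $\varsigma(\hat t_k)$ in $f$ by $0$, and stop before any evaluation that would raise $Q_k$ above $4m^2\bar N/T$. On the event in the statement, the modified run proposes the same points up to and including the first hit. It therefore suffices to bound the probability of a hit in the modified run.

Condition on the algorithm's randomness and on all hidden vectors except $\theta=\theta_k$. The function $f$ is now known. Let $O$ be the list of informative answers, and let $p_\theta$ be its density with respect to the sum of the Lebesgue measures on $\mathbb R^0,\dots,\mathbb R^N$.

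The queries are functions of earlier answers. By the chain rule, $p_\theta$ is a product over samples of nondegenerate Gaussian densities, with means $S(q)$ and covariances $\langle\Gamma(q),\Gamma(q')\rangle$ at the realized points. The inverse covariance matrix of one sample is $\sum_j\mu_j\mu_j^\top$. Differentiating the Gaussian densities gives

$$\nabla_\theta\log p_\theta=\sum_j\Big[\mu_j(\nabla_\theta S)Z_j+\sum_{j'\prec j}\kappa_{jj'}Z_jZ_{j'}+\tfrac12\kappa_{jj}(Z_j^2-1)\Big].$$

Here $j'\prec j$ ranges over earlier informative evaluations of the same sample, and

$$\langle\kappa_{jj'},e\rangle=\langle\mu_j(\partial_e\Gamma),\mu_{j'}(\Gamma)\rangle+\langle\mu_j(\Gamma),\mu_{j'}(\partial_e\Gamma)\rangle .$$

Given $\theta$, the brackets are martingale differences. By Lemma B.7 (I)–(III), $\sum_j\|\mu_j(\nabla_\theta S)\|^2\le Cd\eta^2Q_k$. By (IV), $\|\kappa_{jj'}\|^2\le Cd\eta^2/T$. Each $Z_{j'}$ appears in at most $m$ brackets, and $\mathbb E\sum_jZ_j^2\le N$. Hence

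$$\mathbb E\|\nabla_\theta\log p_\theta\|^2\le Cd\eta^2\big(\mathbb EQ_k+N/T\big)\le Cd\eta^2\bar N/T .$$

As in [3], apply (F3) to $\theta\mapsto p_\theta(o)$ and integrate over $o$. The mutual information satisfies

$$I(\theta;O)\le\frac{\mathbb E\|\nabla_\theta\log p_\theta\|^2}{2(d_0-1)}\le Cc_2d .$$

A hit requires $\langle\theta,X\rangle>\|X\|/2$ at one of at most $N+1$ points determined by $O$. If $\theta$ and $O$ were independent, (F2) would bound this probability by $(N+1)e^{-d_0/8}$. The data-processing inequality gives

$$\mathbb P(\text{hit})\le\frac{I(\theta;O)+\log2}{d_0/8-\log(N+1)} .$$

Since $N\le d\eta^{-4}\le d^2$ and $d$ is large, the right-hand side is at most $1/8$ for small $c_2$. ∎

## C Proofs of Main Results

### Proof of Theorem 3.4

Let $k_0=\tau\lfloor k/\tau\rfloor$. By Lemma B.1, $D^k-\Phi(w_k)$ is a sum of martingale differences started at $k_0$. Therefore

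$$\mathbb E\|D^k-\Phi(w_k)\|^2\le\frac{C\varepsilon}{B}\big(1+\mathbb E\|z_{k_0}-z^*(x_{k_0})\|^2\big)+\frac C{B\tau}\sum_{j=k_0}^{k-1}\big(\mathbb E\|w_{j+1}-w_j\|^2+\varepsilon\big).\tag{6}$$

Let $\mathcal E=\sum_{k<K}\mathbb Ee_k^2$, which is finite by induction. Sum (6) over $k$. Each $k_0$ and each $j$ occurs at most $\tau$ times, and $\tau\varepsilon\le1$. Adding the bias from Lemma B.1 and applying Lemma B.2, we get, for $B\ge1$,

$$\mathcal E\le CK\varepsilon+\frac CB(1+\mathcal E).$$

For large $B$ this gives $\mathcal E\le C$. Lemma B.2 then yields $\mathbb E\|\nabla\Psi(\hat x)\|^2\le C/K\le C\varepsilon$.

Finally, $N\le8b_1\lceil K/\tau\rceil+24b_2K\le Cn/(\tau\varepsilon^2)$, because $\tau^2\varepsilon\le1$. At most $K(\tau-1)/\tau$ iterations use $\hat\Delta$, so $N_6\le2b_2K(\tau-1)/\tau\le Cn(\tau-1)/\varepsilon$. ∎

### Proof of Theorem 3.5

Fix $s\in[\eta/c_0,c_0]$ and suppose that $\bar N\le c_2dT\eta^{-2}$. We show that the algorithm is not $\varepsilon$-accurate. Number the samples in order of first use, and recall that $N,T\le d^2$. Steps 1 and 2 take place in the Gaussian model.

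*Step 1: some key is usually missed.* By (5), at least $3T/4$ keys have $Q_k\le4m^2\bar N/T$. If all keys are hit, then at least $3T/4$ of the events in Lemma B.8 occur. By Markov's inequality, this has probability at most $1/6$.

*Step 2: a missed key blocks the chain.* Fix $k$, and replace $\sigma(t_k)$, $\varsigma(t_k)$ and $\varsigma(\hat t_k)$ by $0$ in $f$. The resulting run is independent of $u_k$. It proposes the same points as the original run, up to and including the first point with $t_k>0$ or $\hat t_k>0$. By (F2),

$$\mathbb P(\text{key $k$ is not hit and }t_k>0\text{ at the output})\le(N+1)e^{-d_1/8}.$$

Together with Step 1, the output has $t_k\ge2$ for all $k$ with probability at most $1/6+T(N+1)e^{-d_1/8}\le1/4$.

*Step 3: return to the true samples.* Couple the two models through the same Gaussian arrays. The runs coincide unless one of two events occurs. The first is that one of the $N$ samples violates (3), which has probability at most $Ne^{-cd^{1/4}}$. The second is that some evaluation in the Gaussian run has $\Omega(q)\neq0$ and $|\langle W_{2,k},X\rangle|>\sqrt d$ for some $k$.

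When $\Omega(q)\ne0$ we have $\|X\|\le2/s$. The second event therefore requires $|\langle\xi_i,e\rangle|>s\sqrt d/2$ for one of at most $NT$ unit vectors $e$, each determined by the past. Given the instance and the past, $\langle\xi_i,e\rangle$ is Gaussian, with variance at most 1 and mean at most $\sqrt m\max_j|Z_j|$ in absolute value. Gaussian tail bounds show that this event has probability at most $CNTe^{-cs^2d}$, and $s^2d\ge\sqrt d$.

For small $\varepsilon$, the two runs thus differ with probability at most $1/4$. By Lemma B.6, the true run satisfies

$$\mathbb E\|\nabla\Psi(\hat x)\|^2\ge\tfrac12(\eta/4)^2>\varepsilon .$$

This is an average over instances, so it holds for at least one of them. That instance is admissible by Lemma B.5.

*Step 4: choice of the scale.* Since $T\ge c_0/(2\eta s)$, we have shown that every $\varepsilon$-accurate algorithm satisfies

$$sN+N_6/s\ \ge\ U:=c\,d\varepsilon^{-3/2}\qquad\text{for all }s\in[\eta/c_0,c_0].$$

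Let $s_*=U/(2N)$.

- If $s_*<\eta/c_0$, then $N\ge cd\varepsilon^{-2}$, so $N\cdot d/\varepsilon\ge cd^2\varepsilon^{-3}$.
- If $s_*\in[\eta/c_0,c_0]$, taking $s=s_*$ gives $NN_6\ge U^2/4$.
- If $s_*>c_0$, taking $s=c_0$ gives $N\ge N_6\ge c_0U/2$, so $NN_6\ge c_0^2U^2/4$. ∎

### Proof of Corollary 3.6

We prove (III) first. Here $d\le n\le2d$. Theorem 3.5, applied with $\min(N_6,N)$ in place of $N_6$, gives both

$$N(N_6+n/\varepsilon)\ge cn^2\varepsilon^{-3}\qquad\text{and}\qquad N(N+n/\varepsilon)\ge cn^2\varepsilon^{-3}.$$

The second inequality implies $N\ge cn\varepsilon^{-3/2}$, which completes the lower bound.

For the upper bound, apply Theorem 3.4 at accuracy $\varepsilon/C$ with

$$\tau=\min\big(1+\lfloor c\,\varepsilon N_6/n\rfloor,\ \lfloor\varepsilon^{-1/2}\rfloor\big).$$

For small $c$ this respects the budget $N_6$, and $n/(\tau\varepsilon^2)$ has the stated order.

Part (I) is the case $N_6=0$, where $\tau=1$ and four evaluations per sample suffice. Part (II) is the case of unrestricted $N_6$. ∎

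### Proof of Proposition 3.7

We replace the two six-point estimators in $\hat\Delta$. Each has a stencil $\mu=\delta_{y+a}-2\delta_y+\delta_{y-a}$ with $\|a\|\le C\bar h$. Let $t$ have density $1-|t|$ on $[-1,1]$. Taylor's formula gives

$$\mu(\nabla G_h)=\mathcal T[a,a,\cdot],\qquad\mathcal T=\mathbb E_tD^3G_h(y+ta).$$

For a direction $b$ and a step $h'>0$, draw fresh $\xi$, $t$ and $u'\sim\mathcal N(0,I_n)$, and set

$$J(b)=(h')^{-3}\sum_{i=0}^3(-1)^{3-i}\binom3i\,g(y+ta+hu'+ih'b,\ \xi).$$

This uses four evaluations of one sample, and $|J(b)|\le L\|b\|^3$. Gaussian integration by parts shows that $D^3G_h$ is $(L/h)$-Lipschitz. Hence $|\mathbb EJ(b)-\mathcal T[b,b,b]|\le3Lh'\|b\|^4/h$.

With $\lambda=\bar h/\sqrt n$ and $u\sim\mathcal N(0,I_n)$, use the estimator

$$\frac{J(a+\lambda u)-J(\lambda u)}{3\lambda}\,u .$$

Its second moment is at most $Cn^2\varepsilon^2$. The part of $\mathcal T[(a+\lambda u)^{\otimes3}]-\mathcal T[(\lambda u)^{\otimes3}]$ that is odd in $u$ equals $3\lambda\mathcal T[a,a,u]$. So the mean of the estimator tends to $\mu(\nabla G_h)$ as $h'\to0$, uniformly in $y$, $a$ and the problem.

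Choose $h'$ so that $\hat\Delta$ has bias at most $\varepsilon/B$ on a step of length at most $\bar h$, and take $b_2=\lceil Bn^2\tau\rceil$. The variance terms in (6) are unchanged. The bias accumulated since $k_0$ has squared norm at most

$$\frac{2\tau\varepsilon}{B^2}\sum_{j=k_0}^{k-1}\big(\|w_{j+1}-w_j\|^2+\varepsilon\big).$$

Since $\tau^2\varepsilon\le1$, inequality (6) still holds with a larger constant. The proof of Theorem 3.4 gives accuracy $C\varepsilon$ with

$$N\le C\Big(\frac n{\tau\varepsilon^2}+\frac{n^2\tau}{\varepsilon}\Big).$$

Taking $\tau=\lfloor(n\varepsilon)^{-1/2}\rfloor$ and rescaling $\varepsilon$ by a constant completes the proof. ∎
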